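# Optimal Prefetching via Any Data Compressor

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitter and Krishnan argued that a good data compressor should make a good prefetcher, and proved it for Ziv-Lempel by reading probabilities off its parse tree. We prove it for every compressor. Our prefetcher sees only the lengths of compressed blocks. The compressor may be offline, may have no probability model, and may be far from optimal. On every hidden Markov source, a compressor with redundancy $\delta$ yields a fault rate within $\sqrt{\delta\ln 4}+\epsilon$ of optimal, after polynomially many requests and in quasi-polynomial time. Behind this result is a conversion of any compressor into an online predictor that loses at most $\epsilon$ bits on almost every block. The conversion applies whenever the information shared by the past and the future is small, and we show that exponential dependence on that information is unavoidable.

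## 1 Introduction

A *prefetcher* uses the idle time between page requests to fill a cache with the $k$ pages it considers most likely to be needed next. It *faults* when the requested page is not among them. No online prefetcher can keep up with one that sees the future, so Vitter and Krishnan [ViK] compared it with the best online prefetcher that knows the stochastic source of the requests.

Their guiding principle was that whatever compresses the requests well must be able to predict them. They established this for the Ziv-Lempel algorithm, which can be rewritten to assign a probability to each next character. Later work on prefetching [CKV, KrV] and on prediction [FMG, HJW] also starts from such sequential probabilities. The principle itself says more. A compressor may read its whole input first, sort it, build a grammar for it, or code it backwards. Is the knowledge inside such a program available for online prediction?

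Ratsaby [Rat] asked this question for black-box compressors and studied it experimentally. A common heuristic predicts the character whose addition lengthens the compressed text least [DRD], but it can fail even for very good compressors (see Example 1). Ryabko [Rya] derives predictors from universal codes, without bounds on running time. If $L(x)$ is the code length of $x$, the conditional probabilities of $2^{-L}$ do predict well, but each is a sum over exponentially many continuations.

Results that account for running time do not settle the question. Occam's razor [BEH] requires the compressed form to be a usable hypothesis. Yao's argument [Yao] turns a statistical test into a small advantage at a single position. Vadhan [Vad] and Kothari and Livni [KoL] obtain learners from refuters, for single labels of independent examples. Efficient prediction gives efficient compression [HMS], while for general sequences one-way functions separate the two [NPS].

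Nor can we ignore the compressor and learn the source directly. Learning Markov sources is as hard as learning noisy parities [KMR]. For $s$ states and $\alpha$ pages, context-counting methods come within $\epsilon$ of optimal after $\alpha^{O((\log s)/\epsilon^2)}$ requests, and there is evidence that efficient algorithms cannot avoid exponential dependence on $1/\epsilon$ [SKL]. Efficient learners exist given conditional queries to the source itself [MKK, LiM, GLS]. A compressor answers no conditional queries, and its lengths may exceed the ideal ones by a constant fraction of the block length.

In this paper we prove the principle for all compressors and all hidden Markov sources, with quasi-polynomial overhead. To our knowledge, no subexponential conversion that preserves the code length was known. Section 2 states the results. Section 3 describes the prefetcher, and Section 4 analyzes it. Section 5 gives a faster algorithm for training on independent sessions, and Section 6 gives a lower bound.

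## 2 Source Models and Main Results

Let $A$ be the set of pages, with $|A|=\alpha\ge2$. We write $\lg$ for the binary logarithm and $H$ for entropy in bits. Throughout, $m\ge 2$ and $0<\epsilon\le1/2$. As in [ViK], the prefetcher may choose any $k$ pages before each request.

**Definition 1** A *hidden Markov source* $M$ with $s$ states consists of a distribution for the start state and, for each state, a joint distribution for the next page and the next state. Only the pages are observed. We let $F_M(n)$ be the least expected fault rate on the first $n$ requests of any online prefetcher that knows $M$.

The Markov sources of [ViK] are the special case in which the state and the page determine the next state. We assume neither ergodicity nor stationarity.

**Definition 2** A *compressor* for blocks of length $m$ is a function $L:A^m\to\mathbb N$ with $\sum_x2^{-L(x)}\le1$. If the first $n=bm$ requests of $M$ form blocks $X_1,\dots,X_b$, the *redundancy* of $L$ is
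$$\delta=\frac1n\Big(\sum_{i=1}^b E\,L(X_i)-H(X_1,\dots,X_b)\Big).$$

The length function of any prefix code qualifies. We use $L$ only as an oracle, at unit cost per call, and we never use a decoder.

**Theorem 1** *Let $B=sm(\lg\alpha)/\epsilon$. There is a randomized online prefetcher $\mathcal P$, given $s$, $m$, $\epsilon$ and an oracle for a compressor $L$, that spends time $\alpha^2B^{O(\log m)}$ per request and has the following property. For every hidden Markov source $M$ with at most $s$ states, every cache size $k$, and every multiple $n$ of $m$ with $n\ge B^c$, its expected fault rate is at most*
$$F_M(n)+\sqrt{\delta\ln4}+\epsilon .$$
*Here $c$ is an absolute constant.*

The term $\sqrt{\delta\ln4}$ is the one that [ViK] obtains for Ziv-Lempel. Choosing $m=(s\alpha/\epsilon)^{O(1)}$ shows that fast convergence transfers from compression to prefetching.

**Corollary 1** *Suppose that a polynomial-time compressor has redundancy $(s\alpha)^{O(1)}/m^{\Omega(1)}$ on some class of hidden Markov sources. Then a quasi-polynomial-time prefetcher comes within $\epsilon$ of optimal on that class after $(s\alpha/\epsilon)^{O(1)}$ requests.*

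The conversion behind Theorem 1 needs just one property of the source.

**Definition 3** Let $\mu$ be a distribution on $A^m$. For $0<j<m$, let $\mu_{\le j}$ and $\mu_{>j}$ be the distributions of the first $j$ and the last $m-j$ characters. The *width* of $\mu$ is
$$\max_j\ \sum_{u,v:\ \mu(uv)>0}\frac{\mu(uv)^2}{\mu_{\le j}(u)\,\mu_{>j}(v)} .$$

The logarithm of the width is an order-2 Rényi mutual information between past and future. An $s$-state source has width at most $s$ (Lemma 1).

A *predictor* $Q$ gives a distribution $Q(\cdot\mid y)$ on $A$ for each prefix $y$. We write $Q(x)$ for the product of the probabilities it gives to the successive characters of $x$.

**Theorem 2** *Let $\mu$ have width at most $\kappa$, let $L$ be any compressor, and let $B=\kappa m(\lg\alpha)/\epsilon$. From $B^{O(1)}$ independent samples of $\mu$ we can construct a predictor $Q$ such that, with probability at least $1-\epsilon$,*
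$$\mu\Big\{x:\ \lg\frac1{Q(x)}>L(x)+\epsilon\Big\}\le\epsilon .$$
*The construction, and each prediction, takes time $\alpha^2B^{O(\log m)}$.*

The loss is $\epsilon$ bits for the whole block. Arithmetic coding gives the converse, so on sources of polynomial width, compression and online prediction are equivalent up to quasi-polynomial time.

The oracle is indispensable here. Append to a uniform binary string two check bits given by a random function. The result has width at most 4 and can be compressed by one bit, but subexponentially many samples do not help in predicting the check bits.

Our second model is the training framework proposed at the end of [ViK], in which the data consist of independent sessions. The exponent now depends on the length of a session, however long a file the compressor needs.

**Theorem 3** *Let $\mu$ be a distribution on $A^\ell$, $\ell\ge2$, of width at most $\kappa$. Suppose that a compressor $L$ for $A^{J\ell}$ spends $J\bar L$ bits in expectation on $J$ independent samples of $\mu$. Let $B=\kappa J\ell(\lg\alpha)/\epsilon$. From $B^{O(1)}$ samples we can construct a predictor $Q$ on $A^\ell$ such that, with probability at least $1-\epsilon$,*
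$$E_{x\sim\mu}\lg\frac1{Q(x)}\le\bar L+6 .$$
*The construction, and each prediction, takes time $\alpha^2B^{O(\log\ell)}$.*

Finally, the cost must be at least linear in the width, even if the decoder is available.

**Theorem 4** *Let $\alpha=2$, $k=1$ and $1\le w<m$. There is a random Markov source $M$, with at most $m2^w$ states and independent blocks of width at most $2^w$, together with a prefix code of redundancy $1/m$, such that the following holds. We have $F_M(bm)\le w/m$, but every prefetcher that makes at most $C$ calls to the encoder and decoder during $b$ blocks has expected fault rate at least*
$$\Big(1-\frac wm\Big)\Big(\frac12-\frac{C+b}{2^w}\Big).$$

## 3 A Prefetching Algorithm Based on an Arbitrary Compressor

We begin with the main obstacle.

**Example 1** Let the source emit blocks uniformly from a set $S$. Let the compressor give one short length to every string within Hamming distance $D$ of $S$, and one long length to all other strings. Its redundancy is small when $D$ is a small fraction of $m$. Yet changing a page of a real block never changes the code length, so queries near the data reveal nothing.

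Suppose that we split a block as $uv$ and judge each half by attaching real data to it. Each half then tolerates $D$ errors, and the redundancy doubles at every split. To avoid this, we first build a model of the right half, and then judge left halves by attaching right halves *drawn from that model*. Slack that the right half has used up is no longer available to the left half. □

We split $\{1,\dots,m\}$ recursively into nearly equal halves, obtaining a tree of intervals of depth $d=\lceil\lg m\rceil$. The halves of an interval $I$ are $I_1$ and $I_2$, and a string on $I$ is written $uv$ accordingly. For a nonnegative function $f$, we let $f(X)$ be its sum over the set $X$ and $|f|$ its total sum. A *weight of range $\Lambda$* is a function whose values are powers of two in $[2^{-\Lambda},2^\Lambda]$.

The algorithm receives a weight of range $\Lambda\ge1$ on $A^m$, a width bound $\kappa$, an accuracy $\epsilon$, and sampling access to a distribution $\nu$ on $A^m$. In the application, the weight is essentially $2^{-L}$ and $\nu$ is uniform over the training blocks. Set
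$$\theta=\frac{\epsilon^2}{15\kappa m^2},\qquad \Lambda_i=3^i\max\big\{\Lambda,\lceil m\lg\alpha+\lg(1/\theta)\rceil\big\},\qquad r=\Big\lfloor\frac{\Lambda_d}{\theta}\Big\rfloor+1,\qquad \tau=\frac{\epsilon\theta}{16r}.$$
The sample size $N$ is polynomial and is fixed in Section 4.2.

**Definition 4** A *model* on a single position is a table of positive numbers. A model on a longer interval $I$ is a function $f$ with $\tau g\le f\le g$, where
$$g(uv)=f_0(u)\sum_{t=1}^Tc_tf_t(v).$$
Here $T\le r$, the $c_t$ are positive, $f_0$ is a model on $I_1$, and $f_1,\dots,f_T$ are models on $I_2$. A model $f$ is *tight* for a weight $\omega$ if $f(\{x:f(x)>\omega(x)\})\le\epsilon|f|$.

Section 4.1 shows how to sample from a model and estimate its sums.

**Procedure** Build$(I,\omega)$, for an interval $I$ at depth $i$.

If $|I|=1$, return the table of $\omega$. Otherwise let $\lambda_1(u)=2^{-\Lambda_i}$ for all $u$, and perform the following rounds for $t=1,2,\dots$.

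1. Draw $u_1,\dots,u_N$ from the marginal of $\nu$ on $I_1$. Define $\rho_t(v)$ to be the $\lceil13\theta N\rceil$th largest of the numbers $\omega(u_jv)/\lambda_t(u_j)$.
2. Let $f_t=\text{Build}(I_2,\rho_t)$, and write $q_t=f_t/|f_t|$. Compute a power of two $Z_t$ that estimates $|f_t|$ within a factor of 2. If $Z_t\le4$, set $T=t$ and leave the loop.
3. Draw $v_1,\dots,v_N$ independently from a distribution within variation distance $\theta/2$ of $q_t$. Let $D_t$ be the set of $u$ such that $\omega(uv_j)\ge\lambda_t(u)f_t(v_j)$ for at least $2\theta N$ indices $j$. Define $\lambda_{t+1}=2\lambda_t$ on $D_t$, and $\lambda_{t+1}=\lambda_t$ elsewhere.

After the loop, let $f_0=\text{Build}(I_1,\lambda_T)$ and set
$$h=\sum_{t=1}^T\frac{4f_t}{Z_t},\qquad g(uv)=f_0(u)h(v).$$
Return the model $f=\max\{\tau g,\ \min\{\omega,g\}\}$.

The functions $\lambda_t$, $\rho_t$ and $f$ are stored as programs that call $\omega$. If any call reaches round $r+1$, we abandon the computation and predict uniformly.

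Before each block, the prefetcher $\mathcal P$ runs Build on the blocks seen so far. Within the block, after seeing a prefix $y$, it estimates for each page $a$ the sum of $f$ over the strings that begin with $ya$. It prefetches the $k$ pages with the largest estimates.

The alternation between $\lambda$ and $\rho$ resembles matrix scaling [Sin], with quantiles in place of row and column sums. Recursive halving at polynomial cost per level appears in the sampler of Gore et al. [GJK] for explicitly given grammars.

## 4 Analysis of the Prefetcher

Section 4.1 collects the facts we need about sources and models. In Section 4.2 we show that the model compresses as well as $L$, and in Section 4.3 we pass from code length to fault rate.

### 4.1 Sources and Models

**Lemma 1** *(a) If $\mu$ has width at most $\kappa$, then $\mu(X)^2\le\kappa\cdot(\mu_{\le j}\times\mu_{>j})(X)$ for every $j$ and every set $X$. (b) The first $m$ pages of an $s$-state hidden Markov source, with any start distribution, have width at most $s$.*

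*Proof:* Part (a) is the Cauchy-Schwarz inequality. For (b), consider the matrix with entries $\mu(uv)/\sqrt{\mu_{\le j}(u)\mu_{>j}(v)}$, restricted to the supports of the marginals. Its rank is at most $s$, since $u$ and $v$ are independent given the state after $j$ pages. Its operator norm is at most 1, by Cauchy-Schwarz. Hence the sum of its squared entries is at most $s$. □

A *box* is a nonempty product of subsets of $A$, such as the set of strings with a given prefix. The next lemma is an instance of nested importance sampling [NLS].

**Lemma 2** *Let $f$ be a model and $X$ a box. Using $(r/\tau)^{O(d)}\gamma^{-2}\lg(2/p)$ evaluations of models and draws from tables, we can estimate $f(X)$ within a factor $1\pm\gamma$ with failure probability $p$. At the same cost we can draw a string within variation distance $\gamma$ of the distribution proportional to $f$ on $X$.*

*Proof:* We recursively generate a pair $(x,W)$, with $x\in X$ and $W>0$, such that for every function $\phi$,
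$$E[W\phi(x)]=\sum_{x'\in X}f(x')\phi(x'),\qquad E[W^2]\le2f(X)^2. \tag{1}$$
On a single position, draw $x\in X$ in proportion to $f$ and let $W=f(X)$.

On a longer interval, a *trial* independently generates pairs $(u,W_0)$ for $f_0$ and $(v_t,W_t)$ for $f_1,\dots,f_T$, on the corresponding halves of $X$. It gives the string $uv_t$ the mass $W_0c_tW_t\,f(uv_t)/g(uv_t)$. By independence, the expected total mass given to any $x'\in X$ is $f(x')$. The total mass of the trial is at most $W_0\sum_tc_tW_t$. By (1) and Minkowski's inequality, its second moment is at most $4g(X)^2\le4f(X)^2/\tau^2$.

Now *merge* $\lceil4/\tau^2\rceil$ independent trials: let $W$ be their average total mass, and choose $x$ among all their strings in proportion to mass. The identity in (1) holds, and the variance of $W$ is at most $f(X)^2$. This proves (1).

Merging $\lceil\gamma^{-2}\rceil$ independent pairs in the same way reduces the variance to at most $\gamma^2f(X)^2$. For every $Y\subseteq X$ we then have
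$$\big|\Pr(x\in Y)-f(Y)/f(X)\big|\le E\,\big|1-W/f(X)\big|\le\gamma .$$
The estimate of $f(X)$ follows from Chebyshev's inequality and a median of means. □

**Lemma 3** *From a model $f$ on $A^m$ we can construct a predictor $Q$ with $Q(a\mid y)\ge\gamma/\alpha$ such that, with probability at least $1-p$,*
$$Q(x)\ge(1-\gamma)^{3m}f(x)/|f|\quad\text{for all }x.$$
*A prediction uses $\alpha$ estimates from Lemma 2, each with failure probability $p/(2\alpha^m)$.*

*Proof:* Fix the random choices of the estimator once, and let $S(y)$ be its estimate of the sum of $f$ over the extensions of $y$. There are fewer than $2\alpha^m$ prefixes, so with probability at least $1-p$ all estimates are correct within $1\pm\gamma$. Define
$$Q(a\mid y)=(1-\gamma)\frac{S(ya)}{\sum_{a'}S(ya')}+\frac\gamma\alpha .$$
This is at least $(1-\gamma)^3$ times the conditional probability of $a$ under $f/|f|$. □

### 4.2 Bounds on Compression

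The next theorem says that the model has hardly more total mass than $\omega$, yet dominates $\omega$ on almost all real strings.

**Theorem 5** *Let $\omega$ be a weight of range $\Lambda$ on $A^m$, and let $B=\kappa m\Lambda(\lg\alpha)/\epsilon$. There is a family $\mathcal F$ of at most $2^{B^{O(1)}}$ subsets of $A^m$, depending only on $\omega$ and the parameters, with the following property. Suppose that $\mu$ has width at most $\kappa$ and that*
$$|\mu(X)-\nu(X)|\le\theta\quad\text{for all }X\in\mathcal F. \tag{2}$$
*Then Build runs in time $\alpha B^{O(\log m)}$. With probability at least $1-\epsilon$, it returns a model $f$ that is tight for $\omega$ and satisfies $\mu\{x:f(x)<\omega(x)\}\le\epsilon$.*

We use $\nu$ and $\mu$ also for their marginals. For a round of a call, define
$$p_t(u)=q_t\{v:\ \omega(uv)\ge\lambda_t(u)f_t(v)\}.$$
A run is *accurate* if the following conditions hold in every round of every call.

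- (A1) For all $v$ and $c$, the fraction of $j$ with $\omega(u_jv)\ge c\lambda_t(u_j)$ is within $\theta$ of $\nu\{u:\omega(uv)\ge c\lambda_t(u)\}$.
- (A2) We have $|f_t|/2\le Z_t\le2|f_t|$.
- (A3) If Step 3 is executed, then for all $u$, the fraction of $j$ with $\omega(uv_j)\ge\lambda_t(u)f_t(v_j)$ is within $\theta$ of $p_t(u)$.

These conditions cover all strings, including those the source never emits. By (A1) and the definition of $\rho_t$, every $v$ satisfies
$$\nu\{u:\omega(uv)\ge\lambda_t(u)\rho_t(v)\}\ge12\theta, \tag{3}$$
$$\nu\{u:\omega(uv)>\lambda_t(u)\rho_t(v)\}\le14\theta. \tag{4}$$
By (A3),
$$\{u:p_t(u)\ge3\theta\}\subseteq D_t\subseteq\{u:p_t(u)\ge\theta\}. \tag{5}$$

**Lemma 4** *In an accurate run, a call at depth $i$ on a weight $\omega$ of range $\Lambda_i$ performs at most $r$ rounds, passes only weights of range $\Lambda_{i+1}$ to its recursive calls, and returns a model that is tight for $\omega$.*

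*Proof:* We use induction on $|I|$. The case $|I|=1$ is immediate.

*Ranges.* Suppose that round $t$ reaches Step 3. Then $Z_t>4$, so $|f_t|>2$ and $f_t\ge2q_t$. By (5), every $u\in D_t$ satisfies
$$q_t\{v:\ \omega(uv)\ge\lambda_{t+1}(u)\,q_t(v)\}\ge\theta. \tag{6}$$
Summing over these $v$ gives $\theta\lambda_{t+1}(u)\le\sum_v\omega(uv)\le\alpha^m2^{\Lambda_i}$. Thus every $\lambda_t$ lies between $2^{-\Lambda_i}$ and $2^{2\Lambda_i}$. It follows that $\lambda_t$ and $\rho_t$ have range $3\Lambda_i=\Lambda_{i+1}$, and the induction hypothesis applies to each recursive call.

*Number of rounds.* Since $f_t$ is tight for $\rho_t$, the strings $v$ with $f_t(v)\le\rho_t(v)$ have $q_t$-probability at least $1/2$. Applying (3) to each of them gives $E_{u\sim\nu}\,p_t(u)\ge6\theta$. As $p_t\le1$, we get $\nu\{u:p_t(u)\ge3\theta\}\ge3\theta$.

Hence, by (5), each execution of Step 3 has $\nu(D_t)\ge3\theta$ and raises $E_{u\sim\nu}\lg\lambda_t(u)$ by at least $3\theta$. This expectation stays in $[-\Lambda_i,2\Lambda_i]$. Step 3 is therefore executed at most $\Lambda_i/\theta$ times, and $T\le r$.

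*Tightness.* By (A2) and the stopping rule,
$$h\ge q_t\ \text{ for all }t\le T,\qquad h\ge f_T,\qquad |h|\le8r. \tag{7}$$
For every $u$ there is a $t\le T$ such that the set
$$V_u=\{v:\omega(uv)\ge\lambda_T(u)q_t(v)\}$$
has $q_t(V_u)\ge\theta$. Indeed, if the value at $u$ was ever doubled, take the last such round and use (6). Otherwise $\lambda_T(u)=2^{-\Lambda_i}$, and $V_u$ contains every $v$.

Suppose that $f_0(u)\le\lambda_T(u)$. For $v\in V_u$, both $\omega(uv)$ and $g(uv)$ are at least $f_0(u)q_t(v)$, and so is $f(uv)$. Thus $\sum_vf(uv)\ge\theta f_0(u)$. Since $f_0$ is tight for $\lambda_T$, such strings $u$ carry at least half of $|f_0|$. Therefore $|f|\ge\theta|f_0|/2$.

Wherever $f>\omega$ we have $f=\tau g$. The mass of $f$ on these strings is at most
$$\tau|g|\le8r\tau|f_0|=\epsilon\theta|f_0|/2\le\epsilon|f|. \qquad\square$$

The next lemma lets us reuse one training set in all of the calls.

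**Lemma 5** *If $N=B^{O(1)}$, there is a family $\mathcal F$ of at most $2^{B^{O(1)}}$ sets, independent of $\nu$, that contains*
$$\{x\in A^m:\ \omega'(x_{I_1}v)>\lambda_T(x_{I_1})\rho_T(v)\}$$
*for every $v$ and every call Build$(I,\omega')$ with $|I|>1$ in every accurate run.*

*Proof:* The weight passed to a recursive call is determined by the caller's weight and a *record*. The record gives the half and the round, the strings $v_j$ and numbers $f_t(v_j)$ from the earlier rounds, and, for a right half, the current strings $u_j$.

A number $f_t(v_j)$ is only compared with powers of two in $[2^{-\Lambda_d},2^{\Lambda_d}]$. It is therefore enough to record $\lceil\lg f_t(v_j)\rceil$, truncated to $[-\Lambda_d,\Lambda_d+1]$. In particular, the record need not describe the model $f_t$, and it has $B^{O(1)}$ bits. Given the weight at the root, each set in the lemma is determined by $v$ and at most $d+2$ records. □

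*Proof of Theorem 5:* The bounds of Lemma 4 on rounds and ranges hold until the first violation of (A1)–(A3). Until then, at most $3(r+1)^d$ instances of these conditions arise. We make each fail with conditional probability at most $\epsilon/(3(r+1)^d)$. For (A2) we use Lemma 2. For (A1) and (A3) we use Hoeffding's inequality and a union bound over at most $\alpha^m(2\Lambda_d+1)$ events, for which some $N=B^{O(1)}$ suffices. The run is then accurate with probability at least $1-\epsilon$. Assume that it is. Tightness follows from Lemma 4.

Call the root call *principal*. Within a principal call, the call on $I_1$ and the last call on $I_2$ are also principal. Each interval $I$ has exactly one principal call, say with weight $\omega_I$ and model $f_I$. For $|I|>1$ let
$$X_I=\{x:\ \omega_I(x_I)>\omega_{I_1}(x_{I_1})\,\omega_{I_2}(x_{I_2})\}.$$
By (4), Lemma 5 and (2), every $v$ satisfies
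$$\mu\{u:\omega_I(uv)>\omega_{I_1}(u)\omega_{I_2}(v)\}\le15\theta .$$
Thus $X_I$ has probability at most $15\theta$ when the two sides of the cut between $I_1$ and $I_2$ are drawn independently. By Lemma 1,
$$\mu(X_I)\le\sqrt{15\kappa\theta}=\epsilon/m .$$
There are $m-1$ such sets, so their union has probability less than $\epsilon$.

Let $x$ lie outside this union. We claim that $f_I(x_I)\ge\omega_I(x_I)$ for all $I$. This holds at the leaves. At any other interval, write $x_I=uv$. By (7) and induction,
$$g(uv)\ge f_{I_1}(u)f_{I_2}(v)\ge\omega_{I_1}(u)\,\omega_{I_2}(v)\ge\omega_I(uv).$$
Hence $f_I(uv)\ge\omega_I(uv)$. At the root, this gives $f(x)\ge\omega(x)$.

It remains to bound the time. Evaluating a weight at depth $i+1$ takes $B^{O(1)}$ evaluations of the weight at depth $i$, since the numbers $f_t(v_j)$ are stored. Evaluating a model takes one evaluation of its weight and at most $r+1$ evaluations of models one level down. Both therefore cost $B^{O(d)}$. There are $B^{O(d)}$ calls, each of which either fills a table of size $\alpha$ or uses Lemma 2 at most $B^{O(1)}$ times. Taking $\kappa$ and $1/\epsilon$ to be integers, all numbers are rationals whose lengths grow by a factor $B^{O(1)}$ per level. The total time is $\alpha B^{O(d)}$. □

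*Proof of Theorem 2:* Let $\epsilon'=\epsilon/10$, $\Lambda=\lceil m\lg\alpha+\lg(1/\epsilon')\rceil$, and $\omega=2^{-\min\{L,\Lambda\}}$. Then $\omega\ge2^{-L}$ and $|\omega|\le1+\epsilon'$.

Apply Theorem 5 with accuracy $\epsilon'$, taking $\nu$ to be the empirical distribution of the sample. By Hoeffding's inequality, (2) holds with probability at least $1-\epsilon'$ once the sample size reaches
$$n_0=O\big(\theta^{-2}\lg(|\mathcal F|/\epsilon')\big)=B^{O(1)}.$$
Tightness gives $(1-\epsilon')|f|\le|\omega|$, so $1/|f|\ge(1-\epsilon')^2$. Apply Lemma 3 with $\gamma=\epsilon'/m$ and $p=\epsilon'$. Whenever $f(x)\ge\omega(x)$, we obtain
$$Q(x)\ge(1-5\epsilon')f(x)\ge(1-\epsilon/2)\,2^{-L(x)}\ge2^{-L(x)-\epsilon}.$$
The total failure probability is at most $3\epsilon'$. □

### 4.3 Bounds on Fault Rate

In a single request sequence the blocks are dependent, and the source may move late into states it has not visited before. We handle both difficulties by comparing the past blocks with the average of their conditional distributions.

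*Proof of Theorem 1:* Let $\eta>0$ be an accuracy to be chosen, and let $n_0$ be the sample size in Theorem 2 for width $s$ and accuracy $\eta$. For $i\le n_0$, let $Q_i$ be the uniform predictor. For $i>n_0$, construct $Q_i$ as in Theorem 2, with $\nu$ uniform over $X_1,\dots,X_{i-1}$. In block $i$, the prefetcher holds the $k$ pages that $Q_i$ ranks highest. Let
$$Y_i=\{x:\lg(1/Q_i(x))>L(x)+\eta\}.$$

Let $z_i$ be the state at the start of block $i$, and let $\mu_z$ be the distribution of a block started in state $z$. Define
$$\bar\mu_i=\frac1{i-1}\sum_{j<i}\mu_{z_j}.$$
By Lemma 1, $\bar\mu_i$ has width at most $s$. For each fixed set $X$, the variables $[X_j\in X]-\mu_{z_j}(X)$ are bounded martingale differences, where the brackets denote an indicator. Azuma's inequality therefore gives (2) for $\mu=\bar\mu_i$, just as Hoeffding's inequality did for independent samples. So for $i>n_0$ we have $\bar\mu_i(Y_i)\le\eta$ with probability at least $1-\eta$.

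Call block $i$ *early* if $i\le n_0$, or if $z_i$ occurs fewer than $b\sqrt\eta$ times among $z_1,\dots,z_{i-1}$. At most $n_0+s(b\sqrt\eta+1)$ blocks are early. For any other block, $\bar\mu_i\ge\sqrt\eta\,\mu_{z_i}$, so $\bar\mu_i(Y_i)\le\eta$ implies $\mu_{z_i}(Y_i)\le\sqrt\eta$.

Given the earlier blocks, the states $z_1,\dots,z_i$, and the prefetcher's coins, $X_i$ has distribution $\mu_{z_i}$. The expected number of $i$ with $X_i\in Y_i$ is thus at most
$$n_0+s+(s+2)\,b\sqrt\eta .$$
By Lemma 3, no page ever costs more than $\lg(10m\alpha/\eta)$ bits. Hence
$$\frac1n\Big(\sum_iE\lg\frac1{Q_i(X_i)}-H(X_1,\dots,X_b)\Big)\le\delta+\eta+\Big(\frac{n_0+s}{b}+(s+2)\sqrt\eta\Big)\lg\frac{10m\alpha}{\eta}. \tag{8}$$
Choose $\eta=B^{-c'}$ for a large constant $c'$, and then choose $c$ large enough. For $n\ge B^c$, the right side of (8) is at most $\delta+\epsilon^2/2$.

The last step is that of [ViK]. At a given request, let $p$ be the true distribution of the next page given the past requests, and let $q$ be the predicted distribution. Let $K_p$ and $K_q$ be their sets of $k$ most likely pages. The optimal prefetcher holds $K_p$. Since $q(K_q)\ge q(K_p)$, Pinsker's inequality gives
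$$p(K_p)-p(K_q)\le\sum_a|p_a-q_a|\le\Big(\ln4\sum_ap_a\lg\frac{p_a}{q_a}\Big)^{1/2}.$$
By the chain rule, the expected average of the last sum over all $n$ requests is the left side of (8). By concavity, the excess fault rate is at most
$$\sqrt{(\delta+\epsilon^2/2)\ln4}\le\sqrt{\delta\ln4}+\epsilon. \qquad\square$$

## 5 The Independent Session Model

Independent sessions can be replaced one at a time, so the recursion is needed only inside a session. The replacement is a hybrid argument in the manner of [Yao, Vad, KoL], with tightness supplying the bound on entropy.

*Proof of Theorem 3:* Let $\Lambda=\lceil J\ell\lg\alpha\rceil$ and replace $L$ by $\min\{L,\Lambda\}$. Now $\sum_x2^{-L(x)}\le2$, so the mean of $L$ under any distribution is at least its entropy minus 1.

We construct distributions $q_J,q_{J-1},\dots,q_1$ on $A^\ell$, in that order. Given $q_{j+1},\dots,q_J$, define
$$\phi_j(v)=E\,L(x_1\cdots x_{j-1}\,v\,y_{j+1}\cdots y_J),$$
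where the $x_i\sim\mu$ and $y_i\sim q_i$ are independent. We average over $B^{O(1)}$ fresh samples of the context, drawing each $y_i$ within variation distance $1/(4J\Lambda)$, and round. By Hoeffding's inequality and a union bound over $v$, this gives an integer function $L_j$ with values in $[0,\Lambda]$ and $|L_j-\phi_j|\le1$ everywhere.

Apply Theorem 5 to $2^{-L_j}$, with a fresh sample and accuracy $\eta=B^{-c'}$ for a large constant $c'$. Let $f_j$ be the resulting model, and set $q_j=f_j/|f_j|$ and $e_j=\lg|f_j|$. Lemma 3 with $\gamma=1/(6\ell)$ gives a predictor $Q_j\ge q_j/2$. We choose the failure probabilities of all these steps to sum to at most $\epsilon/2$.

The two conclusions of Theorem 5 give $2^{-\Lambda}\le|f_j|\le2\alpha^\ell$, so $|L_j+e_j|\le3\Lambda$. Let $\Phi_j$ be the mean of $L$ when the first $j$ sessions come from $\mu$ and the rest from $q_{j+1},\dots,q_J$. Then $\Phi_j=E_\mu\phi_j$ and $\Phi_{j-1}=E_{q_j}\phi_j$.

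By tightness, $\lg(1/q_j)\ge L_j+e_j$ outside a set of $q_j$-probability $\eta$. Therefore
$$H(q_j)\ge\Phi_{j-1}+e_j-1-3\Lambda\eta .$$
Also, $\lg(1/Q_j)\le L_j+e_j+1$ outside a set of $\mu$-probability $\eta$. Therefore
$$E_\mu\lg(1/Q_j)\le\Phi_j+e_j+2+\eta\big(3\Lambda+\ell\lg(6\ell\alpha)\big).$$
For $c'$ large enough, these combine to give
$$E_\mu\lg(1/Q_j)\le\Phi_j-\Phi_{j-1}+H(q_j)+4 .$$
Sum over $j$, and use $\Phi_J\le J\bar L$ and $\Phi_0\ge\sum_jH(q_j)-1$. It follows that some $Q_j$ has expected loss at most $\bar L+5$. Since all losses are at most $\ell\lg(6\ell\alpha)$, a fresh sample of size $B^{O(1)}$ selects one with expected loss at most $\bar L+6$, except with probability $\epsilon/2$. □

To apply this to prefetching, let $\mu$ be the distribution of $\ell$ consecutive pages of a stationary $s$-state source. Let $\delta=(\bar L-H(\mu))/\ell$, and restart $Q$ every $\ell$ requests. Given the past, each block has entropy at least $H(\mu)-\lg s$. With $\ell=\lceil2(6+\lg s)/\epsilon^2\rceil$, the last step of Section 4.3 again bounds the excess fault rate by $\sqrt{\delta\ln4}+\epsilon$ whenever training succeeds. The exponent in the running time is $O(\log\ell)$, whereas for context counting it is of order $\ell$.

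## 6 Sources of Large Width

We use the familiar device of writing a pseudorandom string before its seed.

*Proof of Theorem 4:* Let $G:\{0,1\}^w\to\{0,1\}^{m-w}$ be a uniformly random function. Each block is $G(y)y$ for a fresh uniform seed $y$. This is a Markov source whose states are the proper prefixes of the $2^w$ possible blocks. At each cut the matrix in Lemma 1 has rank at most $2^w$, so the width is at most $2^w$.

Encode $G(y)y$ as $0y$, and encode any other string $x$ as $1x$. A block has entropy $w$ and code length $w+1$, so the redundancy is $1/m$. A prefetcher that knows $G$ follows the majority of the blocks consistent with the current prefix. Each fault at least halves their number, so it faults at most $w$ times per block.

A call to the encoder or decoder can be simulated with one evaluation of $G$. Fix a block with seed $y$, and consider a modified experiment in which its first $m-w$ bits are replaced by fresh uniform bits. In that experiment, each of these bits causes a fault with probability at least $1/2$.

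Until these bits end, the modified experiment is independent of $y$. The calls and the earlier blocks therefore evaluate $G$ at $y$ with probability at most $(C+b)/2^w$. Unless they do, the two experiments can be coupled to agree up to that point. So in the real experiment each of the $m-w$ bits causes a fault with probability at least $1/2-(C+b)/2^w$. □

## 7 Conclusions

On hidden Markov sources, every compressor yields an online predictor with essentially the same code length, and hence a prefetcher with the guarantee that Vitter and Krishnan proved for Ziv-Lempel. What governs the conversion is the information $\lg\kappa$ shared by the past and the future. When it is logarithmic, polynomially many requests and quasi-polynomial time suffice. When it is linear in the block length, no efficient black-box conversion exists.

The result establishes feasibility, and the algorithm is not meant for practical use. Its running time is not polynomial, and Theorem 4 does not explain the factor $\log m$ in the exponent. Whether that factor can be removed is the main question left open.
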